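# LOWER BOUNDS ON EXPLICIT BACKWARD ERROR FORMULAE FOR CONSTRAINED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The normwise backward error for a least squares problem in $n$ unknowns is given by an eigenvalue problem of order $n+1$. We show that this does not extend to the equality constrained problem $\min_{Bx=d}\|b-Ax\|_2$, where $A$ is $m\times n$, $B$ is $p\times n$, $m\ge n>p\ge1$ and $n\ge4$. In every fixed orthogonally invariant norm, a finite formula for the backward error built from arithmetic, radicals, sign tests and eigenvalues must use an eigenvalue problem of order at least $\max(np/2,\,2n-2)$. For $n\ge5$ and $p\ge2$ the same bound, with $n$ and $p$ reduced by one, holds for the relative norm of Cox and Higham. In the Frobenius norm the least possible order lies between $np$ and $8n(p+2)$. In that norm the lower bound also applies to formulae that are valid only near a given solved problem with nonzero residual and $B$ of full rank.

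*AMS subject classification:* 65F20, 12F10.

*Key words:* Equality constrained least squares problem, backward error, explicit formula, orthogonally invariant norm, Galois group.

## 1 Introduction.

A backward error is defined by an optimization problem, and it is most easily used when that problem has an explicit solution. For the least squares (LS) problem in $n$ unknowns, Waldén, Karlson and Sun [15] found such a solution. It requires one eigenvalue of a matrix of rank at most $n+1$; see Hallman [7] for a recent reformulation.

We consider the problem with equality constraints,

$$\text{LSE}:\quad \min_{Bx=d}\|b-Ax\|_2,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{p\times n},\quad m\ge n>p\ge1. \tag{1.1}$$

The backward error of an approximate solution $y$ is the following function of the data $(A,b,B,d,y)$:

$$\beta=\inf\Big\{\|(E,f,F,g)\|_W:\ y\text{ solves }\min_{(B+F)x=d+g}\|b+f-(A+E)x\|_2\Big\}. \tag{1.2}$$

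Two standard choices of the norm are

$$\left\|\begin{bmatrix}E&\theta f\\F&\theta g\end{bmatrix}\right\|_F\qquad(\theta>0\text{ fixed}) \tag{1.3}$$

and

$$\max\left\{\frac{\|E\|_2}{\|A\|_2},\frac{\|f\|_2}{\|b\|_2},\frac{\|F\|_2}{\|B\|_2},\frac{\|g\|_2}{\|d\|_2}\right\}. \tag{1.4}$$

Cox and Higham [3] introduced (1.2) and left its explicit solution open. They obtained an upper bound, stated for the norm (1.4), by choosing $F$ and $g$ in advance. They also studied minimization over a sphere, which was treated further by Malyshev [11]. Later work on backward errors for least squares problems with equality constraints has used linearization; see Liu and Zhao [10] for the approach, and Diao and Zhou [4], who obtain two-sided estimates under a smallness assumption. As far as we know, it has not been settled whether $\beta$ has a formula like that of [15] in any norm.

We show that it has none, in any fixed norm that respects the orthogonal symmetries of the problem. By the *order* of a formula we mean the order of the largest eigenvalue problem that it uses. Any finite number of such problems may be used, and they may be nested. Put

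$$L(n,p)=2j(n-j),\qquad j=\min(p,\lfloor n/2\rfloor), \tag{1.5}$$

so that $L(n,p)\ge\max(np/2,\,2n-2)$. For $n\ge4$ we prove the following.

1. In every fixed orthogonally invariant norm, a formula for $\beta$ has order at least $L(n,p)$.
2. If the norm depends continuously on the data, as (1.4) does, the order is at least $L(n-1,p-1)$, provided that $n\ge5$ and $p\ge2$.
3. In the norm (1.3) the least possible order lies between $2L(n,p)$ and $8n(p+2)$.

Thus when $p$ is proportional to $n$ the order must grow quadratically. These results concern exact finite formulae. They do not restrict estimates, variational characterizations or iterative methods.

Galois theory was used to exclude explicit solutions of optimization problems by Bajaj [1]. Our model of computation is close to that of Nistér, Hartley and Stewénius [13], who treat two problems of fixed size in computer vision. Duff [6] develops a related complexity measure and applies it to nearest point problems. Critical points of Euclidean distance problems, including weighted low rank approximation, are counted in [5, 14]. To identify a Galois group we follow the strategy of Harris [8], which is to prove double transitivity and then find a transposition. The main difficulty here is that the norm is arbitrary, and need be neither smooth nor algebraic.

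In Section 2 we define formulae and record their algebraic properties. In Section 3 we determine the Galois group of a family of optimality equations. These equations govern a reduced backward error problem, as we show in Section 4. The lower bounds for the LSE problem follow in Section 5. In Section 6 we treat the Frobenius norm, and we also consider a quadratic inequality constraint.

## 2 Explicit formulae and the LS problem.

The following result is the model for our notion of a formula.

THEOREM 2.1. (Waldén, Karlson and Sun [15]) *Let $A\in\mathbb R^{m\times n}$, $m\ge n$, $y\ne0$ and $\hat r=\theta(b-Ay)/(1+\theta^2\|y\|_2^2)^{1/2}$. The least value of $\|[E\ \ \theta f]\|_F^2$ for which $y$ minimizes $\|b+f-(A+E)x\|_2$ is*

$$\|\hat r\|_2^2+\min\{0,\lambda_{\min}(AA^T-\hat r\hat r^T)\}.$$

A *formula of order $k$* is a finite program that starts from the entries of the data and from real constants. Its permitted steps are:

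- arithmetic operations;
- roots, of any order, of nonnegative numbers;
- branching on a sign;
- computing the real and imaginary parts of the eigenvalues, in lexicographic order, of a real matrix of order at most $k$.

The program may depend on the dimensions in any way. It *computes* a function on an open set if it returns the correct value almost everywhere on that set.

Pseudo-inverses, QR factorizations and eigenvectors for known eigenvalues need no eigenvalue step, whatever their size. The eigenvalues or the SVD of a matrix of rank at most $k$ need only order $k$. Hence Theorem 2.1 and the upper bound in [3, Corollary 4.4] are formulae of order $n+1$.

Adapting a term of Khovanskii [9], we call a finite group *$k$-solvable* if each composition factor is cyclic or has at most $k!$ elements. This property passes to subgroups, quotients and extensions. For $N\ge5$ the symmetric group $S_N$ is $k$-solvable only if $k\ge N$, since $A_N$ is simple and $N!/2>(N-1)!$.

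A nonzero polynomial $P(z,T)$ is called $k$-solvable if its Galois group over $\mathbb C(z)$ is. A function $h$ is $k$-solvable on a set if $P(z,h(z))=0$ throughout the set for some $k$-solvable $P$. The next two lemmas are standard in substance.

LEMMA 2.2. *A continuous function that is computed on an open set by a formula of order $k$ is $k$-solvable on that set.*

PROOF. All intermediate quantities are semialgebraic functions of $z$. Up to a null set, the domain of the program is therefore a finite union of connected open sets, on each of which one path is followed and all these quantities are analytic [2].

On such a set, each step stays within the splitting field of a binomial, or of a polynomial of degree at most $k$, over the field generated so far. At each step adjoin also the roots of all conjugates of this polynomial over $\mathbb C(z)$. By induction, the output lies in a Galois extension of $\mathbb C(z)$ with $k$-solvable group.

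Let $P$ be the product of the minimal polynomials of the finitely many outputs, with denominators cleared. Then $P(z,h(z))=0$ almost everywhere, and so everywhere by continuity. □

LEMMA 2.3. *Let $h$ be continuous and $k$-solvable on an open set $\Omega$, and let $Z(u,t)$ be a polynomial map. Suppose that for each $u$ in an open set $U$ we have $Z(u,t)\in\Omega$ for all small $t>0$, and that $t^{-2}h(Z(u,t))\to h_0(u)\in\mathbb R$ as $t\downarrow0$. Then $h_0$ is $k$-solvable on $U$.*

PROOF. First let $Q(u,t,T)$ be any $k$-solvable polynomial not divisible by $t$. Extend the $t$-adic valuation to its splitting field. By Gauss's lemma $Q$ splits into linear factors over the valuation ring, so $Q(u,0,T)$ splits over the residue field. The residue field is Galois over $\mathbb C(u)$, and its group is a quotient of the decomposition group. Hence $Q(u,0,T)$ is $k$-solvable.

Now let $P$ be a $k$-solvable polynomial for $h$, and let $\zeta$ be a vector of new variables. The polynomial $P(Z(u,t)+\zeta,t^2T)$ is nonzero and $k$-solvable, and it vanishes at $T=t^{-2}h(Z(u,t)+\zeta)$. For each entry of $\zeta$ in turn, and finally for $t$, divide by the largest possible power of the variable and let the variable tend to zero. □

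## 3 The optimality equations.

In this section all quantities are complex, $n\ge3$ and $1\le p<n$. Let

$$K=\operatorname{diag}(\kappa_i),\qquad \kappa_i=4^{1-i}\ \ (i\le p),\qquad\kappa_i=0\ \ (i>p),$$

and define

$$\delta(x)=\frac{x^TKx}{x^Tx},\qquad v(x)=\tfrac12\nabla\delta(x)=\frac{(K-\delta(x)I)x}{x^Tx}.$$

Note that $x^Tv(x)=0$ and $v(tx)=v(x)/t$. Let $O$ be the set of $x$ for which $x^Tx$, $\delta(x)$ and $v(x)$ are all nonzero.

Let $C(\rho,\mu)$ be an irreducible polynomial whose zero set is not a line through the origin. Let $\Gamma$ be the set of nonsingular points of this curve at which $\rho\mu(\rho+\mu)\neq0$; only finitely many points are omitted. In Section 4 the curve will encode the norm.

The data $(H,c)$ range over the space $\mathcal D$ of pairs consisting of a symmetric $n\times n$ matrix and an $n$-vector. A *solution* is a point $(x,\rho,\mu)\in O\times\Gamma$ satisfying

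$$Hx-c=\mu v(x),\qquad x^THx=\rho\,\delta(x). \tag{3.1}$$

Given the data, $x$ determines $\rho$ and $\mu$. Every solution lies on the quadric

$$x^THx=c^Tx. \tag{3.2}$$

Let $X$ be the variety of all data together with a solution. Equations (3.1) are $n+1$ independent linear conditions on $(H,c)$, so $X$ is an affine bundle over $O\times\Gamma$. It is therefore smooth and irreducible, and $\dim X=\dim\mathcal D$. Let $N$ be the number of solutions for generic data.

Assign the weight $a+2b$ to the monomial $\rho^a\mu^b$, and let $D\ge1$ be the largest weight that occurs in $C$.

LEMMA 3.1. *We have $N\ge D\,L(n,p)$.*

PROOF. A holomorphic map between manifolds of equal dimension is open near an isolated point of a fibre. It therefore suffices to find data with $D\,L(n,p)$ isolated solutions. With $j$ as in (1.5), take

$$H=I+\operatorname{diag}(0,\dots,0,h_{j+1},\dots,h_n),\qquad c=\sqrt\tau\sum_{i>j}e_i,$$

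where the $h_i>0$ and then $\tau$ are chosen generically. Fix $l\le j$ and put

$$\ell_i(w)=h_i+(\kappa_l-\kappa_i)w\quad(i>j),\qquad G(w)=\sum_{i>j}\frac1{\ell_i(w)}.$$

The function $G$ has $n-j$ distinct negative poles with positive residues, so its zeros are simple. Also $G>0>G'$ on $[0,\infty)$.

Consider solutions with $x_l\ne0$, and write $w=\mu/(x^Tx)$. The first equation of (3.1) reads $(H_{ii}+w(\delta-\kappa_i))x_i=c_i$. Its $l$th component gives $\delta=\kappa_l-1/w$. The other components give $x_i=0$ for $i\le j$, $i\ne l$, and $x_i=\sqrt\tau/\ell_i$ for $i>j$. The identity $x^T(K-\delta I)x=0$ then becomes

$$x_l^2=\tau\sum_{i>j}\frac{\ell_i-h_i-1}{\ell_i^2}. \tag{3.3}$$

It follows that $x^Tx=-\tau wG'$ and $x^THx=\tau G$. Hence $(\rho,\mu)=\tau(\rho_1,\mu_1)$, where

$$\rho_1(w)=\frac{wG(w)}{\kappa_lw-1},\qquad\mu_1(w)=-w^2G'(w).$$

Thus $w$ is a zero of $R(w)=C(\tau\rho_1(w),\tau\mu_1(w))$.

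Conversely, there is a finite set $\mathcal E$, independent of $\tau$, such that each zero of $R$ outside $\mathcal E$ gives two solutions, which differ in the sign of $x_l$. We put in $\mathcal E$ the zeros and poles of $\rho_1$, $\mu_1$ and (3.3). We also put in the points at which the nonconstant function $\mu_1/\rho_1$ equals the value of $\mu/\rho$ at an omitted point of the curve with $\rho\mu\ne0$.

We count the zeros of $R$ by counting its poles. Distinct monomials of equal weight have different total degrees, so their leading terms do not cancel for generic $\tau$. Therefore:

- At each of the $n-j$ poles of $G$, the function $R$ has a pole of order $D$.
- At $w=1/\kappa_l$ it has a pole of order $\deg_\rho C$, or a finite nonzero value if this degree is zero.
- At $w=0$ its order of vanishing is the least weight in $C$. This is at most $\deg_\rho C$, because $\mu$ does not divide $C$.
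- At infinity it is finite and nonzero, because $\rho_1(\infty)=0$, $\mu_1(\infty)>0$ and $\rho$ does not divide $C$.

So $R$ has at least $(n-j)D$ finite nonzero zeros, counted with multiplicity.

Let $w\ne0$ be a fixed point other than the poles just listed. Then $(\rho_1,\mu_1)\ne(0,0)$, since the zeros of $G$ are simple. As $C$ vanishes on no line through the origin, $R(w)\neq0$ for generic $\tau$. Hence the zeros we have counted avoid $\mathcal E$, and any other finite set given in advance.

They are also simple. Except at finitely many slopes, the curve is locally a graph $\rho=\Phi(\mu/\rho)$. A multiple zero would make $\tau$ one of the finitely many critical values of the algebraic function $\Phi(\mu_1/\rho_1)/\rho_1$.

For each of the $j$ values of $l$ we have found at least $2(n-j)D$ solutions, and different values of $l$ give different solutions. They are isolated, because only finitely many solutions have $x_l\neq0$. □

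Outside some algebraic hypersurface $\mathcal B\subset\mathcal D$, the projection $X\to\mathcal D$ is an $N$-sheeted covering. Its monodromy group $\mathcal G$ equals the Galois group of the normal closure of $\mathbb C(X)$ over $\mathbb C(H,c)$ [8].

LEMMA 3.2. *The group $\mathcal G$ is doubly transitive.*

PROOF. It suffices to show that the variety $X_2$ of data together with an ordered pair of distinct solutions is irreducible. We mark the second solution with primes.

The vectors $x$ and $x'$ are linearly independent. Indeed, if $x'=tx$, then subtracting the first equations of (3.1) and multiplying by $x^T$ gives $(1-t)x^THx=0$, so $t=1$.

For independent $x$ and $x'$, the equations

$$c=Hx-\mu v,\qquad H(x-x')=\mu v-\mu'v',\qquad x^THx=\rho\delta$$

are independent linear conditions on the data. On multiplying the second by $(x+x')^T$, we see that the remaining equation $x'^THx'=\rho'\delta'$ is equivalent to

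$$a_2-a_1-a_0=0,\qquad a_2=\mu x'^Tv,\quad a_1=\rho\delta-\rho'\delta',\quad a_0=\mu'x^Tv'.$$

So $X_2$ is an affine bundle over this hypersurface in the open set $Z\subset(O\times\Gamma)^2$ of independent pairs. On replacing $x'$ by $tx'$, we see that the hypersurface is the image of

$$\{a_2t^2-a_1t-a_0=0\}\subset Z\times\mathbb C^*.$$

This set is irreducible if (i) the set $\{a_2=a_0=0\}$ has codimension at least two in $Z$, and (ii) $a_1^2+4a_2a_0$ is not a square in $\mathbb C(Z)$. For by (i) every component dominates $Z$, and by (ii) only one does.

To prove (i), fix $x$. Then $a_2=0$ defines a hyperplane of vectors $x'$, which contains $x$. On this hyperplane $a_0=\mu'(\delta-\delta')x^Tx'/(x'^Tx')$. If this vanished identically, the quadratic form $K-\delta I$ would vanish on a hyperplane. For generic $x$ the form is nonsingular, so this is impossible when $n\ge3$.

To prove (ii), note that a rational square root would be regular on the smooth variety $(O\times\Gamma)^2$, and could be restricted to subvarieties. Fix $(\rho',\mu')=(\rho,\mu)\in\Gamma$ with $\mu^2\ne\rho^2$, and take $x=e_n+se_1$, $x'=e_n+s'e_1$. Then $\delta=s^2/(1+s^2)$ and $v=s(e_1-se_n)/(1+s^2)^2$, so that

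$$a_1^2+4a_2a_0=\frac{(s-s')^2}{(1+s^2)^2(1+s'^2)^2}\,\big(\rho^2(s+s')^2-4\mu^2ss'\big).$$

The last factor is a binary quadratic form with discriminant $16\mu^2(\mu^2-\rho^2)\ne0$, so it is not a square. □

LEMMA 3.3. *The group $\mathcal G$ contains a transposition.*

PROOF. We first construct data at which two solutions merge. We then show that a small loop near these data moves no other solution, including any that escapes to infinity.

*A fold.* Fix $(\rho,\mu)\in\Gamma$, with tangent vector $(\dot\rho,\dot\mu)\neq0$. Put $x_0=e_1+e_n$ and $u=x_0+e_2$. Then $\delta(x_0)=1/2$, $v_0:=v(x_0)=(e_1-e_n)/4$, and

$$\delta(x_0+su)=\tfrac12+\epsilon(s^2-2s^3)+O(s^4),\qquad\epsilon=\tfrac12(\kappa_2-\tfrac12)\ne0. \tag{3.4}$$

Let $J$ be the Jacobian of $v$ at $x_0$. It is symmetric, $Jx_0=-v_0$, and $u^TJu=\epsilon$.

Choose a symmetric $M$ whose quadratic form is diagonal in the basis $u,x_0,e_1-e_n,e_3,\dots,e_{n-1}$, whose null space is spanned by $u$, and for which $x_0^TMx_0=\rho/2$. Then $M(e_1-e_n)=\lambda v_0$, where $\lambda\ne0$ is at our disposal. For the data $H=M+\mu J$ and $c=Hx_0-\mu v_0$, the point $(x_0,\rho,\mu)$ is a solution, and

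$$u^THu=\mu\epsilon\ne0. \tag{3.5}$$

A vector $(\dot x,\vartheta\dot\rho,\vartheta\dot\mu)$ lies in the kernel of the linearization of (3.1) exactly when

$$M\dot x=\vartheta\dot\mu v_0,\qquad2(\rho+\mu)v_0^T\dot x+\vartheta\dot\rho/2=0.$$

These equations imply $\vartheta\big((\rho+\mu)\dot\mu/\lambda+\dot\rho/2\big)=0$. For suitable $\lambda$ the kernel is therefore spanned by $(u,0,0)$.

The left null vector corresponds to the scalar equation $u^T(Hx-c-\mu v(x))=0$. By (3.4) its second derivative along $u$ is $6\mu\epsilon\ne0$, and its derivative with respect to $c$ is nonzero. So $X\to\mathcal D$ has a simple fold at this point.

Move along the fold to nearby data at which $\mathcal B$ is smooth. Take local coordinates $(t,\sigma)$ on $\mathcal D$ with $\mathcal B=\{t=0\}$. We continue to write $x_0$ and $u$ for the double solution and the $x$-component of its kernel vector, which now depend on $\sigma$. They remain independent, and $u^THu\ne0$ still holds. After rescaling $u$, the two solutions near $x_0$ are $x_0\pm t^{1/2}u+O(t)$, and a loop around $t=0$ interchanges them.

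*The other solutions.* Write $\rho\delta=2c^Tx-x^THx$ and differentiate on $X$, using (3.1). With $\alpha=1/((\rho+\mu)\delta)$ we obtain

$$\alpha\,(2x^Tdc-x^TdH\,x)=\frac{d\delta}{\delta}+\frac{d\rho}{\rho+\mu}. \tag{3.6}$$

This differential form is closed, since its last term is pulled back from a curve.

Every solution is a convergent Puiseux series in $t$, with finitely many negative powers and with coefficients holomorphic in $\sigma$. Suppose that the loop carries a solution $x$ to a different solution $x'$. Put $\tilde x=(x^T,1)^T$ and

$$\tilde S=\alpha\tilde x\tilde x^T-\alpha'\tilde x'\tilde x'^T=\begin{bmatrix}S&q\\q^T&*\end{bmatrix}.$$

The difference of the forms (3.6) on the two sheets is

$$2q^Tdc-\operatorname{trace}(S\,dH)=:P\,dt+\sum_iQ_i\,d\sigma_i .$$

It is nonzero, because $x$ and $x'$ are independent. It contains only nonintegral powers of $t$, because it is the difference between a series and its continuation. It is closed, so $\partial Q_i/\partial t=\partial P/\partial\sigma_i$. Hence $P\ne0$, and if $e$ is the lowest exponent in $P$ then $Q_i=O(t^{e+1})$.

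For generic $\sigma$ it follows that $t^{-e}(q,S)$ tends to a nonzero multiple of the pair representing $dt$. Up to a scalar, this limit is the same for every solution moved by the loop.

For the two solutions of the fold, $t^{-1/2}\tilde S$ tends to a nonzero multiple of

$$\tilde S_0=\dot\alpha\,\tilde x_0\tilde x_0^T+\alpha_0(\tilde x_0\tilde u^T+\tilde u\tilde x_0^T),\qquad\tilde u=(u^T,0)^T,$$

where $\alpha_0\ne0$ is the value of $\alpha$ at the double solution and $\dot\alpha$ is its derivative along the kernel. Both $\tilde S_0$ and its leading $n\times n$ block have rank two.

For any moved solution $\tilde S$ has rank two. Take a $2\times2$ submatrix of $t^{-e}S$ with nonsingular limit, and border it by the last row and column. The resulting minor vanishes, and this determines the corner entry continuously from the other entries. Hence $t^{-e}\tilde S$ tends to a nonzero multiple of $\tilde S_0$, and

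$$\operatorname{span}(\tilde x,\tilde x')\to\operatorname{span}(\tilde x_0,\tilde u).$$

Every limit point of $\tilde x/\|\tilde x\|_2$ thus has the form $a\tilde x_0+b\tilde u$, and it lies on the homogenized quadric (3.2). The point $x_0$ lies on that quadric and $u$ is tangent to it, so the equation reduces to $b^2u^THu=0$. By (3.5), $b=0$. Therefore $x\to x_0$, and $\rho$ and $\mu$ converge with $x$. So $x$ is one of the two solutions of the fold, and the loop acts as a transposition. □

A doubly transitive group that contains one transposition contains them all. We have proved the following result.

THEOREM 3.4. *The normal closure of $\mathbb C(X)$ over $\mathbb C(H,c)$ has Galois group $S_N$, where $N\ge D\,L(n,p)$.*

## 4 A reduced problem.

We return to real data. Let $B_0=[\operatorname{diag}(2^{1-i})\ \ 0]\in\mathbb R^{p\times n}$, so that $B_0^TB_0=K$. Let $\nu$ be an absolute, and hence monotone, norm on $\mathbb R^2$. For positive definite $H$ define

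$$h(H,c)=\min\left\{\nu\big((x^THx)^{1/2},\|F\|_F\big):\ \operatorname{rank}\begin{bmatrix}B_0+F\\(c-Hx)^T\end{bmatrix}\le p\right\}. \tag{4.1}$$

This is the distance from $(c,B_0)$ to a fixed closed set, in a norm that depends continuously on $H$. So $h$ is continuous.

If $(x,F)$ is feasible and $(\xi^T,\xi_0)\neq0$ is a left null vector of the matrix in (4.1), then

$$(x,\xi\xi^+F)\text{ is feasible},\qquad\|\xi\xi^+F\|_F\le\|F\|_2. \tag{4.2}$$

THEOREM 4.1. *Let $n\ge4$ and $1\le p<n$. If $h$ is $k$-solvable, then $k\ge L(n,p)$. If in addition $\nu$ is a weighted Euclidean norm, then $k\ge2L(n,p)$.*

PROOF. Let $P(H,c,h)=0$, where $P$ is $k$-solvable. We shall embed one of the fields $\mathbb C(X)$ of Section 3 in the field generated by $h$.

*Choice of data.* Let $h_1$ and $h_2$ be the minima in (4.1) under the restrictions $F=0$ and $x=0$, respectively. They are lower semicontinuous, so the set $\Omega=\{h<\min(h_1,h_2)\}$ is open.

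Take $c=e_n$ and $H=\operatorname{diag}(\Lambda^2,1,\dots,1)$. Then $h_1$ and $h_2$ are positive and independent of $\Lambda$. The choice $c-Hx=e_n+\Lambda^{1/2}e_1$, $F=\Lambda^{-1/2}e_1e_n^T$ is feasible, so

$$0<h\le\Lambda^{-1/2}\nu(1,1).$$

Hence $h$ takes infinitely many values on $\Omega$.

As a continuous root of $P$, the function $h$ is analytic outside a proper algebraic set. If it were locally constant on that part of $\Omega$, each of its values $T_0$ there would satisfy $P(\cdot,\cdot,T_0)\equiv0$. By continuity it would then take only finitely many values on $\Omega$. So there is a ball $\Omega_0\subset\Omega$ on which $h$ is analytic and $dh\ne0$.

*Optimality conditions.* Let $(x,F)$ be a minimizer for data in $\Omega_0$, and put $\hat c=c-Hx$. By the definition of $\Omega$, we have $x\ne0$ and $F\ne0$. Also $\hat c\ne0$, since otherwise $F$ could be replaced by $0$. Likewise $B_0+F$ has full rank, since otherwise $x$ could be replaced by $0$. So $\hat c=(B_0+F)^T\xi$ for a unique $\xi\ne0$.

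No feasible point decreases both $x^THx$ and $\|F\|_F^2$ strictly. The Fritz John conditions for the constraint $c-Hx-(B_0+F)^T\xi=0$ therefore give $\mu_0,\mu\ge0$ and a vector $z$, not all zero, with

$$\mu_0x=z,\qquad\mu F=\xi z^T,\qquad(B_0+F)z=0.$$

If $\mu_0=0$ then all three multipliers vanish, so we may take $\mu_0=1$. Then $z=x$, and $\mu>0$ is uniquely determined. We obtain

$$F=-B_0xx^+,\qquad\|F\|_F^2=\delta(x),\qquad\xi=-\mu\frac{B_0x}{x^Tx},\qquad\hat c=-\mu v(x).$$

Thus $x\in O$, and the two equations (3.1) hold with $\rho=x^THx/\delta(x)>0$.

Put $\psi(t)=\nu(t,1)$. If $\psi$ is differentiable at $t=\sqrt\rho$, the ordinary multiplier rule applies. It shows that $(1,\mu)$ is proportional to the gradient of $\nu(\sqrt\gamma,\sqrt\delta)$ with respect to $(\gamma,\delta)$, evaluated at $\gamma=x^THx$. This can be written

$$\frac{t\psi'(t)}{\psi(t)}=\frac{\rho}{\rho+\mu},\qquad t=\sqrt\rho. \tag{4.3}$$

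*Recovering the minimizer.* Hold $\hat c$ and $F$ fixed, and vary the data over the hypersurface on which $(c-\hat c)^TH^{-1}(c-\hat c)$ is constant. On this hypersurface $h$ cannot exceed its initial value. Hence $dh$ is a nonzero multiple of $2x^Tdc-x^TdH\,x$.

It follows that the entries of $x$ are constant multiples of ratios of partial derivatives of $h$. By implicit differentiation these derivatives lie in $\mathbb C(H,c,h)$. After shrinking $\Omega_0$, the functions $x$, $\rho$ and $\mu$ are analytic and belong to this field.

*The curve.* If $\nu$ is a weighted Euclidean norm, (4.3) shows that $\mu$ is a positive constant $\mu_*$. We take $C=\mu-\mu_*$, for which $D=2$. For any other norm, if $\rho$ is a constant $\rho_*$ on $\Omega_0$, we take $C=\rho-\rho_*$.

In the remaining case $\rho$ is not constant. The convex function $\psi$ is differentiable outside a countable set, so (4.3) determines $\mu$ from $\rho$ for all but countably many $\rho$. The image of $(\rho,\mu)$ therefore contains no open set, and so $d\rho\wedge d\mu=0$. By the Jacobian criterion for algebraic dependence, $C(\rho,\mu)=0$ for some irreducible polynomial $C$.

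The ratio $\mu/\rho$ is not constant. Otherwise (4.3) would make $\psi$ a multiple of $t^e$ on an interval, with $0<e<1$, contrary to convexity. So the curve is not a line through the origin.

In every case we may shrink $\Omega_0$ so that $(\rho,\mu)\in\Gamma$. We then have a section $\Omega_0\to X$. Its image is Zariski dense, since $X$ is irreducible and $\dim X=\dim\mathcal D$. Hence $\mathbb C(X)$ embeds in $\mathbb C(H,c,h)$ over $\mathbb C(H,c)$. By Theorem 3.4, $S_N$ is a quotient of the Galois group of $P$. Since $N\ge L(n,p)\ge6$, we conclude that $k\ge N\ge D\,L(n,p)$. □

## 5 The LSE problem.

We call a norm *orthogonally invariant* if

$$\|(U_1EV,\,U_1f,\,U_2FV,\,U_2g)\|_W=\|(E,f,F,g)\|_W$$

for all orthogonal $U_1$, $U_2$ and $V$. Examples are all unitarily invariant norms of the block matrix in (1.3), and all absolute norms of the vector formed from unitarily invariant norms of the four blocks.

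A *data dependent* norm is a family of such norms, defined and continuous on the set of data with $A$, $b$, $B$, $d$ and $y$ all nonzero. The norm (1.4) is of this kind, and so is (1.3) with $\theta=\|A\|_F/\|b\|_2$.

LEMMA 5.1. *The backward error $\beta$ is the minimum of $\|(E,f,F,g)\|_W$ subject to*

$$(B+F)y=d+g,\qquad\operatorname{rank}\begin{bmatrix}B+F\\s^T(A+E)\end{bmatrix}\le p,\qquad s=b+f-(A+E)y. \tag{5.1}$$

*It is a continuous function of the data.*

PROOF. Denote the perturbed data by primes. The vector $y$ solves the perturbed problem exactly when $B'y=d'$ and $A'^Ts\in\operatorname{range}(B'^T)$. This implies (5.1), and it is equivalent to (5.1) when $B'$ has full rank.

If $w^TB'=0$ with $w\neq0$, replace $B'$ by $B'+\epsilon ws^TA'$ and adjust $d'$ accordingly. This makes $y$ a solution for every $\epsilon\ne0$. So (5.1) describes the closure of the feasible set in (1.2).

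In the coordinates $(A,b-Ay,B,d-By)$, the function $\beta$ is the distance to a fixed set in a continuously varying norm. Hence it is continuous. □

We now obtain (4.1) as a limit of backward errors. For a fixed norm let $(m',n',p')=(m,n,p)$, and for a data dependent norm let $(m',n',p')=(m-1,n-1,p-1)$. Let $R$ be upper triangular of order $n'$ with positive diagonal, and let $r\in\mathbb R^{n'}$. Extend $R$ and $r$ by zero rows to $A_0$ and $r_0$, with $m'$ rows. Let $B_0$ be the $p'\times n'$ matrix of Section 4. For a fixed norm consider the data

$$A=tA_0,\quad b=t^2r_0,\quad B=t^2B_0,\quad d=0,\quad y=0, \tag{5.2}$$

and for a data dependent norm consider

$$A=\begin{bmatrix}tA_0&0\\0&1\end{bmatrix},\quad b=\begin{bmatrix}t^2r_0\\1\end{bmatrix},\quad B=\begin{bmatrix}t^2B_0&0\\0&1\end{bmatrix},\quad d=e_p,\quad y=e_n. \tag{5.3}$$

LEMMA 5.2. *Let $p'\ge1$. There is an absolute norm $\nu$, independent of $R$ and $r$, such that $t^{-2}\beta\to h(R^TR,R^Tr)$ as $t\downarrow0$.*

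PROOF. Let $\|\cdot\|_W$ denote the norm at $t=0$, and define the quotient norm

$$\nu(\alpha,\phi)=\min\{\|(E,f,F,g)\|_W:\ e_1^T(f-Ey)=\alpha,\ e_1^TFe_1=\phi\}.$$

It is absolute, as we see by taking $U_1=-I$ or $U_2=-I$. Applying transformations with $Vy=y$, we find that every perturbation satisfies

$$\|(E,f,F,g)\|_W\ge\nu\big(\|f-Ey\|_2,\ \|F(I-yy^+)\|_2\big). \tag{5.4}$$

Average a minimizer in the definition of $\nu$ over the compact group of transformations with $U_1e_1=e_1$, $Vy=y$ and $(U_2e_1,Ve_1)=\pm(e_1,e_1)$. The result is a minimizer fixed by the group, so it has the form $(\alpha_1e_1y^T,\ \alpha_2e_1,\ \phi e_1e_1^T,\ 0)$. Rotating it gives the following converse to (5.4). For any $a$, and any $F$ of rank at most one with $Fy=0$, there are $E$ and $f$ such that

$$E\in\operatorname{span}(ay^T),\qquad f-Ey=a,\qquad\|(E,f,F,0)\|_W=\nu(\|a\|_2,\|F\|_F). \tag{5.5}$$

Put $H=R^TR$ and $c=R^Tr$. By (4.2), problem (4.1) has a minimizer $(x,F_0)$ with $F_0$ of rank at most one. Extend $-Rx$ and $F_0$ by zeros to $a$ and $F$, and use $t^2$ times the perturbation in (5.5). The first $n'$ entries of the last row of the matrix in (5.1) are then $t^3(c-Hx)^T$. In case (5.3) its last entry can be eliminated using the last row of $B$. So (5.1) holds, and $\limsup t^{-2}\beta\le h$.

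For the reverse inequality, write optimal perturbations as $t^2(E,f,F,g)$. By what we have just proved, $(E,f,F,g)$ stays bounded as $t\downarrow0$. Let $F_{11}$ be the leading $p'\times n'$ block of $F$, and let $a_1$ consist of the first $m'$ entries of $f-Ey$.

In the matrix in (5.1), divide the first $p'$ rows by $t^2$ and the last row by $t^3$. In case (5.3), take also the Schur complement of the $(p,n)$ entry. That entry is $1+O(t^2)$, the other entries in its row are $O(t^2)$, and those in its column are $O(1/t)$. In both cases we obtain

$$\operatorname{rank}\left(\begin{bmatrix}B_0+F_{11}\\(r_0+a_1)^TA_0\end{bmatrix}+O(t)\right)\le p'.$$

At any limit point of the scaled perturbations, therefore, $x=-H^{-1}A_0^Ta_1$ and $F_{11}$ are feasible in (4.1). Moreover $x^THx\le\|a_1\|_2^2$. Now (4.2) and (5.4) give $\liminf t^{-2}\beta\ge h$. □

We can now prove the main result.

THEOREM 5.3. *Consider the LSE problem* (1.1), *and suppose that $\beta$ is computed by a formula of order $k$, or merely that $\beta$ is $k$-solvable.*

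(a) *If the norm is fixed and orthogonally invariant, and $n\ge4$, then $k\ge L(n,p)$. For the norm* (1.3), *$k\ge2L(n,p)$.*

(b) *If the norm is data dependent, $n\ge5$ and $p\ge2$, then $k\ge L(n-1,p-1)$.*

PROOF. By Lemmas 2.2 and 5.1, $\beta$ is $k$-solvable. By Lemmas 2.3 and 5.2, $h(R^TR,R^Tr)$ is a root of a $k$-solvable polynomial $P(R,r,T)$.

The field $\mathbb C(R,r)$ is a Galois extension of $\mathbb C(H,c)$, whose group consists of the sign changes of the rows of $[R\ \ r]$. The product of the conjugates of $P$ under this abelian group, with denominators cleared, is a $k$-solvable polynomial in $(H,c,T)$ having $h$ as a root. Now apply Theorem 4.1 in dimensions $(n',p')$. For the norm (1.3) we have $\nu(\alpha,\phi)^2=\theta^2\alpha^2+\phi^2$, which gives the stronger bound. □

For example, the experiments in [3] use $n=7$, $p=3$ and the norm (1.4). The bound evaluated there has order $8$, whereas an exact formula needs order at least $16$. For $n=100$ and $p=50$ the corresponding numbers are $101$ and $4900$.

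## 6 The Frobenius norm.

Throughout this section the norm is (1.3). Multiplying $b$, $d$ and $y$ by $\theta$, we may assume that $\theta=1$. Put

$$r=b-Ay,\qquad r_B=d-By,\qquad\tilde y=(y^T,-1)^T,\qquad Y=1+\|y\|_2^2.$$

The least perturbations satisfying (5.1) with $s=0$, and with $B+F$ rank deficient, have norms $\beta_1$ and $\beta_2$ respectively, where

$$\beta_1^2=\frac{\|r\|_2^2+\|r_B\|_2^2}{Y},\qquad\beta_2^2=\frac{\|r_B\|_2^2}{Y}+\sigma_p\big([B\ \ d](I-\tilde y\tilde y^+)\big)^2.$$

Both are formulae of order $p$. We call the data *regular* if $\beta<\min(\beta_1,\beta_2)$.

For regular data, a nearest problem lies in the manifold $\mathcal M_y$ defined by

$$A'^Ts=B'^T\xi\ \text{ for some }\xi,\qquad B'y=d',\qquad s=b'-A'y\ne0,\qquad\operatorname{rank}B'=p.$$

Since $s\ne0$, these $n+p$ equations have independent gradients. The optimal perturbation is normal to $\mathcal M_y$, and the normal vectors are parametrized by Lagrange multipliers $x$ and $\eta$:

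$$E=qy^T-sx^T,\quad f=-q,\quad F=\xi x^T-\eta y^T,\quad g=\eta,\qquad q=A'x,\quad B'x=0. \tag{6.1}$$

The triples consisting of $y$, a point of $\mathcal M_y$ and a normal vector form a manifold $\mathcal N$. It has the same dimension as the data space, and the data are a smooth function on it. So null sets in $\mathcal N$ give null sets of data.

THEOREM 6.1. *For the LSE problem* (1.1) *with $n\ge4$ and the norm* (1.3), *the least order $k_*$ of a formula that computes $\beta$ satisfies*

$$np\le2L(n,p)\le k_*\le8n(p+2).$$

PROOF. Only the upper bound remains to be proved. Consider regular data, and put

$$\tau=x^Ty,\qquad\Delta_1=(1-\tau)^2-Yx^Tx,\qquad\Delta_2=Yx^Tx-\tau^2.$$

The product $\Delta_1\Delta_2(1-2\tau)$ is a nonzero polynomial on each normal space. It is therefore nonzero at the optimum for almost all data.

For fixed $x$, the Lagrangian

$$\|(E,f,F,g)\|_W^2+2x^T(A'^Ts-B'^T\xi)+2\eta^T(B'y-d')$$

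is stationary in the other variables exactly when (6.1) and $B'y=d'$ hold. These conditions reduce to

$$\begin{aligned}(1-\tau)s+Yq&=r,&\qquad\tau\xi-Y\eta&=r_B,\\(x^Tx)s+(1-\tau)q&=Ax,&(x^Tx)\xi-\tau\eta&=-Bx.\end{aligned}$$

When $\Delta_1\Delta_2\neq0$ they have a unique solution, in which $\Delta_1s=(1-\tau)r-YAx$ and $\Delta_2\xi=-(YBx+\tau r_B)$. Substitution shows that the stationary value $\varphi(x)$ is given by

$$Y\varphi(x)=\|r\|_2^2+\|r_B\|_2^2-\frac{N_1}{\Delta_1}+\frac{N_2}{\Delta_2},$$

$$N_1=\|(1-\tau)r-YAx\|_2^2,\qquad N_2=\|YBx+\tau r_B\|_2^2 .$$

At the optimum the Lagrangian is stationary in $x$ too. Hence $\nabla\varphi(x)=0$ and $\beta^2=\varphi(x)$.

This critical point is nondegenerate for almost all data. To see this, fix $y$, $B$ and $d$. As $A$ and $b$ vary, $(1-\tau)r-YAx$ ranges over all affine maps of $x$. We can change the derivative of this map at a given point while preserving its value $\Delta_1s\ne0$, and so change $\nabla\varphi$ in any direction. The claim follows from Sard's theorem.

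We next count the nondegenerate complex critical points with $\Delta_1\Delta_2(1-2\tau)\ne0$. Put $w=\Delta_1/\Delta_2$, $u=N_1/\Delta_1$ and $\lambda=u+wN_2/\Delta_2$. Since $\Delta_1+\Delta_2=1-2\tau$, each such point gives an isolated solution of

$$w\nabla N_2-\nabla N_1-\lambda\nabla\Delta_2-2uy=0,\qquad w\Delta_2=\Delta_1,$$

$$uw(1-2\tau)=(1+w)N_1,\qquad(\lambda-u)(1-2\tau)=w(1+w)N_2 .$$

The vector $\nabla N_2$ lies in a fixed subspace of dimension at most $p$. After a linear recombination, $w$ therefore occurs in at most $p$ of the first $n$ equations.

Group the unknowns as $(x,u)$, $\lambda$ and $w$. The multihomogeneous Bézout theorem [12] bounds the number of isolated solutions by the coefficient of $z_1^{n+1}z_2z_3$ in the product of the linear forms that record the degrees of the equations in the three groups:

$$(z_1+z_2+z_3)^p(z_1+z_2)^{n-p}(2z_1+z_3)^2(2z_1+z_2+2z_3).$$

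This coefficient is $8n(p+2)-4(p-1)$.

For generic data, the symmetric functions of the corresponding critical values are real rational functions of the data. These values are thus the eigenvalues of a rationally computable companion matrix of order at most $8n(p+2)$. For almost all data, $\beta^2$ is one of them or is $\beta_1^2$ or $\beta_2^2$. Finally, the graph of $\beta^2$ is semialgebraic by the Tarski–Seidenberg theorem [2], so finitely many sign tests select the correct candidate. □

The data (5.2) and (5.3) are badly scaled. One might therefore hope for a simpler formula when the problem is well conditioned and $y$ is close to its solution. The next result excludes this.

COROLLARY 6.2. *Under the assumptions of Theorem* 6.1, *a formula that computes $\beta$ on some nonempty open set of regular data has order at least $2L(n,p)$. In particular, this holds for a formula valid in any neighbourhood of data for which $y$ is the exact solution, $\operatorname{rank}B=p$ and $b\ne Ay$.*

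PROOF. Let the formula have order $k$, and let $P(z,T)$ be the polynomial given by Lemma 2.2 on the open set. The product $P(z,T)P(z,-T)$ is a polynomial in $z$ and $T^2$. Regard it as a function on $\mathcal N$, with $T$ the length of the normal vector. Its zero set maps onto a set of data containing an open set, and so has positive measure.

The manifold $\mathcal N$ is the image of a rational submersion. To obtain one, choose freely $y$, $s\ne0$, $\xi$, $\eta$, a matrix $B'$ of full rank, a matrix $Z$ and a vector $x_1$, and set

$$A'=\frac{s\xi^TB'}{s^Ts}+(I-ss^+)Z,\quad b'=A'y+s,\quad d'=B'y,\quad x=(I-B'^+B')x_1 .$$

A rational function that vanishes on a set of positive measure vanishes identically. Hence $P(z,\beta)P(z,-\beta)=0$ for all regular data.

For all other data $\beta$ equals $\beta_1$ or $\beta_2$. So $\beta$ is $\max(k,p)$-solvable on the whole data space. Since $p<2L(n,p)$, Theorem 5.3 gives the bound. For the last assertion, note that at such data $\beta=0<\min(\beta_1,\beta_2)$. □

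Cox and Higham also discuss the problem

$$\text{LSQI}:\quad\min_{\|d-Bx\|_2\le\alpha}\|b-Ax\|_2 .$$

Define its backward error $\beta_Q$ as in (1.2), allowing also a perturbation $\epsilon$ of $\alpha$ and adding $\phi^2\epsilon^2$ to the square of (1.3), where $\phi>0$ is fixed.

COROLLARY 6.3. *If $m\ge n>p\ge1$ and $n\ge4$, every formula that computes $\beta_Q$ for $\alpha>0$ has order at least $2L(n,p)$.*

PROOF. As in Lemma 5.1, $\beta_Q$ is a distance function. It is continuous, and it is Lipschitz in $\alpha\ge0$ with constant $\phi$.

If $y=0$, $d=0$ and $\alpha=0$, then $\beta_Q=\beta$. Indeed, taking $\epsilon=0$ gives $\beta_Q\le\beta$. Conversely, if $0$ solves a perturbed LSQI problem, then it minimizes the residual over the null space of $B+F$, so $(E,f,F,0)$ is feasible in (1.2).

For the data (5.2) with $\alpha=t^3$ we therefore have $t^{-2}\beta_Q\to h$. The proof of Theorem 5.3 now applies. □

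## 7 Conclusions.

For $m\ge n>p\ge1$ and $n\ge4$, the upper bound of Cox and Higham cannot be turned into the exact backward error by any finite number of further eigenvalue or singular value computations of order $n+1$, in any fixed orthogonally invariant norm. The order must be at least proportional to $np$. The same growth is necessary for their relative norm when $n\ge5$ and $p\ge2$.

For the Frobenius norm, order proportional to $np$ is also sufficient. The formula in Theorem 6.1 serves to show that the lower bound is sharp up to a constant factor, and we do not propose it for computation. We have not determined the exact least order, and we have not proved matching upper bounds for other norms or for the LSQI problem.
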